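# An Explicit Interpolation Formula for SGD and an Exponential Distribution-Free Separation from Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingos' formula writes a network trained by gradient descent as a kernel machine whose kernel depends on the training path. It leaves open whether a kernel fixed in advance could learn as much. We show that it cannot, even when learning is required under every input distribution. We study a fully connected ReLU network of polynomial size on $\{\pm1\}^n$, with independent centered Gaussian initialization and layer-dependent variances. All parameters are trained by single-sample SGD on the logistic loss with one constant step size. We prove a closed-form interpolation formula for this network: it is an inverse-distance interpolant of its own past mistakes, in a metric built from those mistakes. The formula implies that SGD learns a certain class in polynomial time under every distribution. Every linear representation of this class has dimension $2^{n^{\Omega(1)}}$. The previous distribution-free separation for randomly initialized networks was quasi-polynomial and used a two-stage training procedure.

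## 1 Introduction

How much of deep learning can be explained by kernels? Very wide networks in the lazy regime behave as linear models in their tangent features [19]. Domingos [12] observed that any model trained by gradient flow can be written as a superposition of *path kernels* centered at the training points. Courtois, Morel and Arias [10] examined what this means for extrapolation, and Guo, He and Morel [15] extended the representation to stochastic optimizers. In these formulas the kernel is an integral along an unknown trajectory. They do not say which targets are learned, or whether the dependence of the kernel on the data is essential.

Networks are known to outperform fixed kernels under specific input distributions [3, 11, 20]. Networks with a hand-designed architecture and initialization can also emulate general learning algorithms [1, 2]. Neither fact concerns an ordinary network facing an arbitrary distribution. Feldman, Kamath and Srebro [13] therefore asked whether everything that SGD learns on a benign network *under every input distribution* is learnable by a linear model. Quantitatively, is the dimension complexity of such a class at most a constant times the number of steps times the number of parameters?

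Patel [23] gave a quasi-polynomial separation for the companion question about statistical queries. Barzilai [6] then obtained the first such separation for a randomly initialized network, with running time $R$ against dimension $R^{\Omega((\log R)^{1/3})}$. That network is divided into blocks that match the class. Its training consists of one sign-gradient step with injected noise, followed by projected SGD on the output layer with the hidden layer frozen.

We obtain an exponential separation for plain SGD on a fully connected network. The results are the following.

- **An explicit interpolation formula** (Theorem 3.5). Up to a positive factor and a small error, the trained network equals a finite sum over its past mistakes. The sum involves only inner products between inputs. The random weights and the trajectory no longer appear.
- **Distribution-free generalization** (Theorem 4.3). SGD learns a class $\mathcal H_n$ of functions on $\{\pm1\}^n$ to error $1/n$ under every distribution, using polynomially many parameters and steps.
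- **An exponential lower bound** (Theorem 4.4 and Corollary 4.5). The class $\mathcal H_n$ has dimension complexity $2^{n^{\Omega(1)}}$. Any kernel chosen before seeing the data, even at random, needs predictors of norm $2^{n^{\Omega(1)}}$.

The network has biases in its first layer, and we choose the initial variances of its first and last layers. Section 4.3 discusses these restrictions.

The mechanism uses the decorrelation of gradients in deep ReLU networks, known as shattering [5]. Inverse-distance interpolation goes back to Shepard [26]. Singular kernels also arise as infinite-depth limits of fixed tangent kernels [24], where the metric is not learned. We borrow Gaussian conditioning from [8], the uniform one-layer estimate from [16], and the form of the mistake bound from the perceptron argument [22]. The lower bound combines Forster's theorem [14] with a smooth dual witness, following the strategy of [25].

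Section 2 fixes the model. Section 3 proves the interpolation formula, and Section 4 derives the separation. Section 5 concludes. Two technical lemmas are proved in the appendices.

## 2 Preliminaries

Let $\mathcal X=\{\pm1\}^n$, with $n$ sufficiently large. We write $\sigma(z)=\max(z,0)$ and $\sigma'(0)=0$. Matrix norms are operator norms unless marked $F$. The letters $c,C$ denote positive absolute constants. For $x,x'\in\mathcal X$ put
$$\tilde x=\frac{(x,1)}{\sqrt{n+1}},\qquad \kappa(x,x')=\langle\tilde x,\tilde x'\rangle .$$
Then $\kappa(x,x)=1$, and every nonzero value of $\kappa$ has modulus at least $1/(n+1)$.

### 2.1 Path kernels and dimension complexity

For gradient flow on the average loss of $N$ examples, Domingos' formula is
$$f(x,\Theta_T)=f(x,\Theta_0)-\frac1N\sum_{i=1}^N\int_0^T\langle\nabla f(x,\Theta_t),\nabla f(x_i,\Theta_t)\rangle\,\partial_f\ell(f(x_i,\Theta_t),y_i)\,dt .$$
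The features in this formula depend on the data. The power of features that do not is measured as follows.

**Definition 2.1** ([7]). The *dimension complexity* $\operatorname{dc}(\mathcal H)$ of $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is the least $d_0$ for which some map $\varphi:\mathcal X\to\mathbb R^{d_0}$ has the following property. For every $f^*\in\mathcal H$ there is a vector $w$ with $f^*(x)\langle w,\varphi(x)\rangle>0$ for all $x$.

### 2.2 The network and its training

The network is
$$f(x,\Theta)=w_{\rm out}^\top\,\sigma\big(U_L\cdots\sigma(U_1\,\sigma(Wx+w_0))\big).$$
Its first hidden layer has width $r$, and the other $L$ have width $M$. For sufficiently large absolute integer constants $C_1,C_2,C_3$, set
$$\tau=n^{40},\quad d=n^{19},\quad s=\tau^{-C_1},\quad L=s^{-2},\quad r=s^{-20},\quad T=r^2,\quad M=r^{C_2},\quad \beta=M^{-C_3}.$$
Each of these is a fixed power of $n$.

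All initial parameters are independent. The entries of $U_1,\dots,U_L$ are $N(0,2/M)$, as in [18]. The others are
$$W=\beta sd\,\Omega,\qquad w_0=\beta b,\qquad w_{\rm out}=\beta^{-2}a,$$
where $\Omega,b,a$ have standard Gaussian entries. Given inputs $X_1,\dots,X_T$ with labels $Y_k=f^*(X_k)$, all parameters are updated by
$$\Theta_k=\Theta_{k-1}-\eta\,\nabla_\Theta\log\big(1+e^{-Y_kf(X_k,\Theta_{k-1})}\big),\qquad \eta=\frac{s\beta^3}{n+1}.\tag{1}$$
Step $k$ is a *mistake* if $Y_kf(X_k,\Theta_{k-1})\le0$.

We write $O^*(A)$ for a quantity of norm at most $\tau^CA$, where $C$ does not depend on $C_1,C_2,C_3$. Thus $O^*(s^{1/4})$ is smaller than any prescribed power of $1/\tau$ once $C_1$ is large.

## 3 An explicit interpolation formula

### 3.1 Learned features and shattered gradients

**Definition 3.1** (Learned features and interpolant). For labeled points $(x_1,y_1),\dots,(x_t,y_t)$ with $t\le\tau$, let
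$$\zeta_t(x)=\big(d\,x,\ \kappa(x_1,x),\dots,\kappa(x_t,x),\ 0,\dots,0\big)\in\mathbb R^{n+\tau},$$
$$I_t(x)=\sum_{u\le t}\frac{y_u\,\kappa(x_u,x)}{\|\zeta_t(x)-\zeta_{u-1}(x_u)\|^3}.\tag{2}$$

The denominators satisfy
$$\|\zeta_t(x)-\zeta_{u-1}(x_u)\|\ge1\qquad(u\le t).\tag{3}$$
If $x\ne x_u$, this follows from the first block. If $x=x_u$, it follows from the coordinate $\kappa(x_u,x)=1$.

We next describe the upper layers at initialization. For $h\in\mathbb R^r$, let $\psi_0(h)=h$ and $\psi_l(h)=\sigma(U_l\psi_{l-1}(h))$. Let $D_l(h)$ be the diagonal $0/1$ matrix of active gates in layer $l$, and put
$$J_l(h)=D_l(h)U_l\cdots D_1(h)U_1,\qquad J_0=I .$$
Then $\psi_l(h)=J_l(h)h$. Write $\psi=\psi_L$, $J=J_L$ and $G(h)=\langle a,\psi(h)\rangle$.

**Lemma 3.2.** *With probability at least $1-1/M$, all $\|U_l\|\le M$, and the following hold simultaneously for all nonzero $h,h'\in\mathbb R^r$. Here $\theta=\angle(h,h')$.*

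*(a) $\|J_l(h)^\top J_l(h)-I\|\le1/r$. Every partial product $D_l(h)U_l\cdots D_{l'}(h)U_{l'}$ has norm at most $2\sqrt M$.*

*(b) If $\theta\le1$, then $\angle(\psi(h),\psi(h'))\le C/L$.*

*(c) If $1/L\le\theta\le1$ and $e\perp h'$, then*
$$\|J(h)^\top J(h')e\|\le \frac{C\|e\|}{(L\theta)^{3}},\qquad \big|\langle\psi(h),J(h')e\rangle-\Lambda(\theta)\langle h,e\rangle\big|\le\frac{\|h\|\|e\|}r,$$
*where $\Lambda(\theta)=\big(\frac{3\pi}{L\theta}\big)^3\exp O\big(\theta+\frac{\log L}{L\theta}\big)$.*

*(d) If at most $T+1$ vectors $h_i$ have pairwise angles in $[1/L,1]$, then $\|\sum_iJ_l(h_i)e_i\|^2\ge L^{-6}\sum_i\|e_i\|^2$ for all $1\le l\le L$ and all $e_i\in\mathbb R^r$.*

The proof is in Appendix A. Part (c) says that gradients decorrelate over an angle of order $1/L=s^2$. One update will turn the first-layer activation by an angle of order $s$. Each mistake therefore produces an almost independent Gaussian gradient, and the small correlation that remains determines the predictions.

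### 3.2 The formula for prescribed updates

We first study a simpler process. Given a sequence $(x_u,y_u)_{u\le\tau}$ in $\mathcal X\times\{\pm1\}$, its *forced run* is defined by $z_0(x)=b+sd\,\Omega x$, $h_u(x)=\sigma(z_u(x))$ and
$$z_u(x)=z_{u-1}(x)+s\,y_u\kappa(x_u,x)\,\mathbf 1[z_{u-1}(x_u)>0]\odot g_u,\qquad g_u=J(h_{u-1}(x_u))^\top a .\tag{4}$$
This is a gradient step of size $s/(n+1)$ on the first layer, in the direction that increases $y_uG$ at $x_u$. Put $c_*=\frac{27\pi^3}{2}rs^4$.

**Proposition 3.3.** *There is an event $\mathcal E$ of probability at least $1-2/M$ on which the conclusions of Lemma 3.2 hold, $\|a\|\le M$, and every forced run satisfies the following for all $t,u\le\tau$ and $x,x'\in\mathcal X$:*
$$\|h_t(x)\|^2=\tfrac r2\big(1+O^*(s^{5/4})\big),\qquad \angle\big(h_t(x),h_u(x')\big)=s\|\zeta_t(x)-\zeta_u(x')\|+O^*(s^{5/4}),\tag{5}$$
$$G(h_t(x))=c_*\big(I_t(x)+O^*(s^{1/4})\big).\tag{6}$$
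*Moreover, in each forced run some first-layer unit is active at all times on all inputs.*

*Proof.* Fix matrices $U_l$ satisfying Lemma 3.2, and fix a sequence. Write
$$h_*=\sigma(b),\quad \psi_*=\psi(h_*),\quad D=\operatorname{diag}\mathbf 1[b>0],\quad H_u=h_{u-1}(x_u),\quad \mathsf J_u=J(H_u).$$
Let $\Pi_u$ be the projection onto $H_u^\perp$, and let $V_u=\mathsf J_u\Pi_u$.

**Step 1: Gaussian conditioning.** Let $P_u$ be the projection onto the span of $\psi_*$ and the ranges of $\mathsf J_1,\dots,\mathsf J_u$. Take the polar decomposition $(I-P_{u-1})\mathsf J_u=Q_u\Sigma_u$, so that $Q_u$ is a partial isometry with $Q_uQ_u^\top=P_u-P_{u-1}$. With auxiliary independent standard Gaussian vectors $\xi_u'$, define
$$\xi_0=\langle a,\psi_*\rangle/\|\psi_*\|,\qquad \xi_u=Q_u^\top a+(I-Q_u^\top Q_u)\xi_u' .$$
Then
$$P_ua=\xi_0\frac{\psi_*}{\|\psi_*\|}+\sum_{v\le u}Q_v\xi_v,\qquad g_u=\mathsf J_u^\top P_ua .\tag{7}$$
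Hence $\mathsf J_u,V_u,Q_u$ are determined by $b,\Omega,\xi_0,\dots,\xi_{u-1}$. By induction, given these variables, $(I-P_{u-1})a$ is standard Gaussian on the range of $I-P_{u-1}$. So the $\xi_u$ are independent standard Gaussian vectors, independent of $b$ and $\Omega$.

By Gaussian tail bounds and Bernstein's inequality, each of the following estimates fails with probability at most $e^{-\tau^2}$.

- If $\xi,\xi'$ are among $b$, the columns of $\Omega$ and $\xi_1,\dots,\xi_\tau$, then $\|\xi\|_\infty=O^*(1)$ and $\langle D\xi,D\xi'\rangle=\frac r2\mathbf 1[\xi=\xi']+O^*(\sqrt r)$.
- At most $2\sqrt s\,r$ coordinates satisfy $|b_j|\le\sqrt s$. Also $\xi_0=O^*(1)$ and $\|a\|\le M$.
- $\langle H_u,\xi_u\rangle=O^*(\|H_u\|)$, $\ \langle\psi_*,V_u\xi_u\rangle=O^*(\|\psi_*\|)$, and $(Q_u-V_u)\xi_u=O^*(\|Q_u-V_u\|_F)$.
- $\langle\psi(h_t(x)),(I-P_t)a\rangle=O^*(\|h_t(x)\|)$.

There are $2^{(n+1)\tau}$ sequences and $2^n$ inputs. All these estimates therefore hold together, for every sequence, with probability at least $1-1/M$. The rest of the proof is deterministic. We show by induction on $t$ that
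$$\|g_u-\xi_u\|\le s^2\sqrt r\qquad(1\le u\le t).\tag{8}$$

**Step 2: (8) implies (5) for indices up to $t$.** Let $\mathcal B$ be the set of coordinates $j$ with $|b_j|\le\sqrt s$ or $\sum_{u\le t}|g_{u,j}-\xi_{u,j}|>1$. Then $|\mathcal B|\le3\sqrt s\,r$.

For $j\notin\mathcal B$ we have $|z_{u,j}(x)-b_j|=O^*(s)<|b_j|$, so the gate of unit $j$ always equals $D_{jj}$. Some such unit has $b_j>0$, since $\|Db\|^2\ge r/3$ and $\|b\|_\infty=O^*(1)$. This will give the last assertion of the proposition.

Let $\mathcal L$ be the matrix $(D\Omega,\ y_1D\xi_1,\dots,y_\tau D\xi_\tau)$. We claim that for $u\le t$,
$$h_u(x)=h_*+s\mathcal L\zeta_u(x)+O^*(s^{5/4}\sqrt r).\tag{9}$$
Outside $\mathcal B$, the error is $s\sum_{v\le u}y_v\kappa(x_v,x)D(g_v-\xi_v)$, which is controlled by (8). On $\mathcal B$, the $j$-th coordinates of $h_u(x)-h_*$ and of $s\mathcal L\zeta_u(x)$ are bounded by $O^*(s)+s\sum_v|g_{v,j}-\xi_{v,j}|$. The bound on $|\mathcal B|$ gives (9).

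By Step 1, $\mathcal L^\top\mathcal L=\frac r2I+O^*(\sqrt r)$, $\mathcal L^\top h_*=O^*(\sqrt r)$ and $\|h_*\|^2=\frac r2+O^*(\sqrt r)$. Together with (9), these imply (5).

**Step 3: the next gradient is almost independent.** By (3) and (5), the vectors $H_1,\dots,H_{t+1}$ have pairwise angles in $[s/2,1]$. Lemma 3.2(c) gives
$$\|\mathsf J_u^\top V_v\|\le Cs^3\qquad(u\ne v,\ \ u,v\le t+1).\tag{10}$$
Fix $u\le t+1$. The map $(e_v)_{v<u}\mapsto\sum_vV_ve_v$ on $\bigoplus_vH_v^\perp$ has Gram matrix $I+O^*(s^3)$. By (10), the projection $P'$ onto its range satisfies $\|P'\mathsf J_u\|=O^*(s^3)$. The range of $P_{u-1}$ contains that of $P'$ with codimension at most $\tau+1$. Therefore
$$\|P_{u-1}\mathsf J_u\|_F^2\le O^*(s^6r)+2(\tau+1)=O^*(s^6r).$$
Since $\Sigma_u^2=\mathsf J_u^\top(I-P_{u-1})\mathsf J_u$, we have
$$\|I-\Sigma_u\|_F\le\|I-\Sigma_u^2\|_F\le1+2\|P_{u-1}\mathsf J_u\|_F .$$
Now $Q_u-V_u=Q_u(I-\Sigma_u)-P_{u-1}\mathsf J_u+(\mathsf J_u-V_u)$, and $\|\mathsf J_u-V_u\|_F\le2$. Thus $\|Q_u-V_u\|_F=O^*(s^3\sqrt r)$, and by Step 1
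$$(Q_u-V_u)\xi_u=O^*(s^3\sqrt r).\tag{11}$$
Substituting in (7), and using (10) and Lemma 3.2(a), we get
$$g_u=\mathsf J_u^\top\mathsf J_u\Pi_u\xi_u+\sum_{v<u}\mathsf J_u^\top V_v\xi_v+O^*(s^3\sqrt r)=\xi_u+O^*(s^3\sqrt r).$$
This proves (8) for $t+1$. The threshold in (8) is fixed, so the constants in $O^*$ do not grow during the induction.

**Step 4: the output.** Let $h=h_t(x)$. By (5) and Lemma 3.2(a,b), $\psi(h)-\psi_*=O^*(s^{5/4}\sqrt r)$. Since $Q_u^\top\psi_*=0$, equation (11) and Step 1 give
$$\langle\psi(h),Q_u\xi_u\rangle=\langle\psi(h)-\psi_*,Q_u\xi_u\rangle=\langle\psi(h),V_u\xi_u\rangle+O^*(s^{17/4}r).$$
Here we used $\sqrt r=s^{10}r$. By (7) and Lemma 3.2(c),
$$G(h)=\sum_{u\le t}\Lambda\big(\angle(h,H_u)\big)\,\langle h,\Pi_u\xi_u\rangle+O^*(s^{17/4}r).$$
Equation (9) and Step 1 give
$$\langle h,\Pi_u\xi_u\rangle=\tfrac{rs}2\,y_u\kappa(x_u,x)+O^*(s^{5/4}r).$$
Equations (3) and (5) give
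$$\Lambda\big(\angle(h,H_u)\big)=\frac{27\pi^3s^3\,\big(1+O^*(s^{1/4})\big)}{\|\zeta_t(x)-\zeta_{u-1}(x_u)\|^3}.$$
Multiplying and summing yields (6). ∎

### 3.3 The formula for SGD

Fix a target $f^*$, inputs $X_1,\dots,X_T$ and a test input $x$. The *reduced run* reads the inputs in order. If it has made $t$ updates before step $k$, it performs the update (4) with $(X_k,Y_k)$ exactly when $Y_kG(h_t(X_k))\le0$. It stops after $\tau$ updates. It is a prefix of a forced run, so Proposition 3.3 applies to it.

Call the vectors $h_t(X_k)$ evaluated in this way *training probes*, and the vectors $h_t(x)$ *test probes*.

**Lemma 3.4.** *(a) The probability that $\mathcal E$ holds and some preactivation or value of $G$ at a probe has modulus at most $M^{-8}$ is at most $5/M$.*

*(b) The probability that $\mathcal E$ holds and $|G|\le L^{-4}$ at some test probe is at most $2\tau/L$.*

The proof is in Appendix B.

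**Theorem 3.5** (Interpolation formula). *Fix any $f^*:\mathcal X\to\{\pm1\}$ and any $X_1,\dots,X_T,x\in\mathcal X$. With probability at least $1-10/M$ over the initialization, the following holds for every $k<T$ such that the first $k$ steps of (1) contain $t<\tau$ mistakes. If $I_t$ is built from these mistakes, then*
$$\Big|\frac{\beta}{c_*}f(x',\Theta_k)-I_t(x')\Big|\le\tau^{-2}\qquad\text{for }x'\in\{x,X_{k+1}\}.\tag{12}$$
*Outside a further event of probability $2\tau/L$, also $|\beta f(x,\Theta_k)|\ge L^{-4}/2$ for all these $k$.*

*Proof.* Work on $\mathcal E$, outside the event of Lemma 3.4(a). Rescale the parameters to
$$\Theta'=(W/\beta,\ w_0/\beta,\ U_1,\dots,U_L,\ \beta^2w_{\rm out}).$$
By homogeneity, $f(\cdot,\Theta')=\beta f(\cdot,\Theta)$. Put $\chi_k=(1+e^{Y_kf(X_k,\Theta_{k-1})})^{-1}$. In the new variables, step $k$ adds $\frac{s}{n+1}\chi_kY_k\nabla f(X_k,\Theta'_{k-1})$, multiplied by $1$ in the first layer, by $\beta^2$ in the $U_l$, and by $\beta^6$ in the output layer.

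Let $\Theta_k^\circ$ be the parameters of the reduced run, whose upper layers stay at $U_1,\dots,U_L,a$. We show by induction that the Euclidean distance between $\Theta'_k$ and $\Theta_k^\circ$ is at most $\beta$, until the reduced run stops.

Freeze all gates at their values at a current probe. The preactivations, the output and its gradient are then multilinear in the layers. Expand these products around $\Theta^\circ_k$, and use Lemma 3.2(a) together with $L,\|U_l\|,\|a\|,\|h_t\|\le M$. This shows that these quantities have norm at most $M^C$. It also shows that a perturbation of size $\epsilon\le M^{-C}$ changes them by at most $M^C\epsilon$.

Choose $C_3$ so that $M^C\beta<M^{-8}/2$. Then, layer by layer, $\Theta'_k$ and $\Theta^\circ_k$ have the same gates at the probe, and their outputs have the same sign. So the two runs make the same mistakes. Also $|f(X_{k+1},\Theta_k)|\ge M^{-8}/(2\beta)$, so $\chi_{k+1}$ is within $\beta^2$ of the indicator of a mistake.

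The upper layers therefore move by at most $T\beta^2M^C$ in total. For given gates, the first-layer gradient depends only on the upper layers and the input. The accumulated error in all layers is thus at most $3T^2\beta^2M^{2C}$, which is at most $\beta$ for large $C_3$. This closes the induction.

At each probe, $\beta f$ is now within $M^C\beta$ of $G$. The two claims follow from (6) and Lemma 3.4(b). ∎

Formula (12) gives a concrete form to the feature-space memory described in [15]. Each mistake is stored twice: as an interpolation node, and as a new coordinate of the space in which distances are measured. The second role is what a fixed kernel lacks.

## 4 Distribution-free generalization beyond kernel machines

### 4.1 Learning clustered targets

**Definition 4.1** (Clustered targets). A function $f^*:\mathcal X\to\{\pm1\}$ belongs to $\mathcal H_n$ if its positive set is a disjoint union of sets $\mathcal C_1,\dots,\mathcal C_N$, with $1\le N\le n$, that satisfy two conditions.

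1. $\mathcal C_i=\{F_i>0\}$ for a polynomial $F_i$ of degree at most three that takes integer values in $[-n^3,n^3]$ on $\mathcal X$.
2. There are numbers $0<\gamma\le\rho\le1$ and $1/n\le\delta\le\gamma^2/(N\log^2n)$ such that $\rho\le\kappa(x,x')\le\rho+\delta$ for distinct points of one cluster, and $\kappa(x,x')\le\rho-\gamma$ for points of different clusters.

No geometric condition is placed on the negative points.

**Proposition 4.2** (Mistake bound). *Let $f^*\in\mathcal H_n$. No sequence $x_1,\dots,x_\tau$ with labels $y_t=f^*(x_t)$ satisfies $y_tI_{t-1}(x_t)\le\tau^{-2}$ for all $t\le\tau$.*

*Proof.* Suppose that such a sequence exists, and put $w_t=\zeta_{t-1}(x_t)/\sqrt\tau$. The first $n$ coordinates of $w_t$ are $x_t/n$, and $\|w_t\|^2\le2$. The hypothesis gives
$$\sum_{u<t}y_uy_t\,\kappa(x_u,x_t)\,\|w_t-w_u\|^{-3}\le1 .$$

**Step 1: the labels have small correlation with smooth functions.** Use the identity
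$$\Gamma(3/2)\,\|w\|^{-3}=\int_0^\infty\alpha^{1/2}e^{-\alpha\|w\|^2}d\alpha$$
and cut the integral at $\alpha=n^3$. If $x_u=x_t$, then $y_uy_t\kappa(x_u,x_t)=1$, so the discarded part is positive. Otherwise $\|w_t-w_u\|^2\ge4/n^2$, and the discarded part has modulus at most $e^{-n}$. Summing over $t$, symmetrizing and adding the diagonal gives
$$\int_0^{n^3}\alpha^{1/2}\sum_{u,t}y_uy_t\,\kappa(x_u,x_t)\,e^{-\alpha\|w_t-w_u\|^2}d\alpha\le n^{9/2}\tau .$$
Let $E(\alpha)=\sum_{u,t}y_uy_te^{-\alpha\|w_t-w_u\|^2}\ge0$. The kernel $\kappa-\frac1{n+1}$ is positive semidefinite. By the Schur product theorem, the inner sum above is at least $E(\alpha)/(n+1)$. Hence
$$\text{every interval }[A,2A]\text{ with }\tfrac1{20}\le A\le n\text{ contains an }\alpha\text{ with }E(\alpha)\le n^6\tau.\tag{13}$$
For any center $w_*$, expanding the exponential gives
$$E(\alpha)=\sum_{j\ge0}\frac{(2\alpha)^j}{j!}\Big\|\sum_ty_t\,e^{-\alpha\|w_t-w_*\|^2}(w_t-w_*)^{\otimes j}\Big\|^2.\tag{14}$$

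**Step 2: one cluster is frequent.** Take $\alpha\in[1/20,1/10]$ from (13), and use the term $j=0$ of (14) with $w_*=0$. The weights $e^{-\alpha\|w_t\|^2}$ lie in $[0.8,1]$, and the weighted sum of the labels has modulus at most $n^3\sqrt\tau$. So at least $\tau/3$ labels are positive, and some cluster $\mathcal C_i$ is visited at least $\tau/(3N)$ times.

Keep the later half of these visits, and split $\{1,\dots,\tau\}$ into $n$ equal intervals. One interval contains a set $\mathcal I$ of at least $\tau/(7Nn)$ of the kept visits. Each of them is preceded by at least $\tau/(7N)$ visits to $\mathcal C_i$.

**Step 3: the learned metric isolates this cluster.** There is a set $\mathcal I'\subseteq\mathcal I$ with $|\mathcal I'|\ge\delta|\mathcal I|$ on which the empirical covariance of the $\tilde x_t$ has norm at most $2\delta$. If one input occurs at least $\delta|\mathcal I|$ times in $\mathcal I$, take its occurrences. Otherwise take $\mathcal I'=\mathcal I$. In that case the Gram matrix is $\rho\mathbf 1\mathbf 1^\top$ plus a nonnegative matrix with row sums at most $2\delta|\mathcal I|$, and centering removes the first term.

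For $t,t'\in\mathcal I'$ we have $|t-t'|\le\tau/n$, and so
$$\|w_t-w_{t'}\|^2\le\frac5n+\frac1\tau\sum_{v\le\tau}\langle\tilde x_v,\tilde x_t-\tilde x_{t'}\rangle^2 .$$
The average over pairs is at most $9\delta$. Choose $t_0\in\mathcal I'$ so that the average of $\|w_t-w_{t_0}\|^2$ over $t\in\mathcal I'$ is at most $9\delta$.

Now let $x_t$ belong to another cluster. For every $v<t_0$ with $x_v\in\mathcal C_i$, coordinate $n+v$ of $\sqrt\tau\,w_{t_0}$ is at least $\rho$. The same coordinate of $\sqrt\tau\,w_t$ is $\kappa(x_v,x_t)$ or $0$, and is therefore at most $\rho-\gamma$. Hence
$$\|w_t-w_{t_0}\|^2\ge\frac{\gamma^2}{7N}\ge\frac{\delta\log^2n}7.\tag{15}$$

**Step 4: contradiction.** Take $\alpha\in[1/\delta,2/\delta]$ from (13), and consider
$$Z=\sum_ty_t\,F_i(x_t)\,e^{-\alpha\|w_t-w_{t_0}\|^2}.$$
Negative points and points of $\mathcal C_i$ contribute nonnegative terms. By Jensen's inequality, the terms in $\mathcal I'$ contribute at least $e^{-18}|\mathcal I'|\ge e^{-18}\tau/(7n^3)$. By (15), the other clusters contribute at least $-\tau n^3e^{-(\log^2n)/7}$. Thus $Z\ge\tau/n^4=n^{36}$.

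On the other hand, expand the multilinear form of $F_i$ around $x_{t_0}$. There are at most $n^3$ monomials in $x-x_{t_0}$. Their coefficients are discrete derivatives of $F_i$, and so have modulus at most $n^3$. Each coordinate of $x_t-x_{t_0}$ is $n$ times a coordinate of $w_t-w_{t_0}$. Since $\alpha\ge1$, the terms $j\le3$ of (14) give
$$|Z|\le n^9\sqrt{E(\alpha)}\le n^{12}\sqrt\tau=n^{32}.$$
This is a contradiction. ∎

**Theorem 4.3** (Distribution-free learning). *Let $f^*\in\mathcal H_n$.*

*(a) For every fixed input sequence $X_1,\dots,X_T$, with probability at least $1-10/M$, SGD makes fewer than $\tau$ mistakes.*

*(b) Let $\mathcal P$ be any distribution on $\mathcal X$, let the $X_k$ be independent samples from $\mathcal P$, and put $\bar f=\sum_{T/2\le k<T}f(\cdot,\Theta_k)$. Then*
$$\mathbb E\ \mathbb P_{x\sim\mathcal P}\big(f^*(x)\bar f(x)\le0\big)\le 1/n,$$
*where the expectation is over the samples and the initialization.*

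*Proof.* On the event of Theorem 3.5, the first $\tau$ mistakes would form a sequence excluded by Proposition 4.2. This proves (a).

For (b), draw $x\sim\mathcal P$ independently, and let $Z$ count the indices $k<T$ with $f^*(x)f(x,\Theta_k)\le0$. The pairs $(x,\Theta_k)$ and $(X_{k+1},\Theta_k)$ have the same law. So $\mathbb EZ$ is the expected number of mistakes, which is at most $\tau+10T/M\le2\tau$. By Markov's inequality, $Z\le10n\tau$ except with probability $1/(5n)$.

By (3), $|I_t|\le\tau$. Theorem 3.5 and part (a) then give $L^{-4}/2\le|\beta f(x,\Theta_k)|\le r$ for all $k<T$, except with probability $10/M+2\tau/L$. On these events,
$$\beta f^*(x)\bar f(x)\ge\tfrac12(T/3-10n\tau)L^{-4}-10n\tau r>0,$$
because $T=r^2$ and $r=L^{10}$. The failure probabilities sum to less than $1/n$. ∎

### 4.2 Dimension complexity of clustered targets

We use two published results.

- **Forster's theorem** [14]. Given $A\ge d_0$ vectors in general position in $\mathbb R^{d_0}$, there is an invertible linear map whose normalized images $\varphi_v$ satisfy $\sum_v\varphi_v\varphi_v^\top=(A/d_0)I$.
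- **The matrix Chernoff estimate** [27, Lemmas 3.4 and 5.8]. If $Y$ is a sum of independent positive semidefinite $A\times A$ matrices of norm at most one, then $\mathbb E\operatorname{tr}e^Y\le A\,e^{(e-1)\|\mathbb EY\|}$.

**Theorem 4.4.** *There is a constant $c>0$ such that $\operatorname{dc}(\mathcal H_n)\ge2^{n^c}$ for all large $n$.*

*Proof.* The construction places clusters around a circle and labels them alternately. A sparse pseudorandom code then makes each cluster nearly equilateral.

**Step 1: a circle of typical sets.** Let $q$ be a large even integer. Put $m=q^{200}$, $R=m^{4/5}$ and $\mathbb G=\mathbb Z_q^m$. For $\varrho\in[0,1/3]$ and $i\in\mathbb Z_q$, define a distribution on $\mathbb Z_q$ by
$$P_{\varrho,i}(z)=\frac1q\Big(1+2\varrho\cos\frac{2\pi(z-i)}q\Big).$$
Let $\mathsf H$ be the entropy of $P_{1/4,0}$. Then $\log q-1\le\mathsf H\le\log q-c$, the upper bound by Pinsker's inequality. Let $N_z(v)$ count the coordinates of $v\in\mathbb G$ equal to $z$, and set
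$$S_i=\Big\{v:\ \sum_z\big(N_z(v)-\lfloor mP_{1/4,i}(z)\rfloor\big)^2\le m^{3/2}\Big\}.$$
These sets are disjoint, since their centers are at distance at least $mq^{-3/2}$. For $1/4\le\varrho\le1/4+m^{-1/3}$,
$$P_{\varrho,i}^{\otimes m}(S_i)\ge1-e^{-q},\qquad e^{-m\mathsf H-R}\le P_{\varrho,i}^{\otimes m}(v)\le e^{-m\mathsf H+R}\quad(v\in S_i).\tag{16}$$
The first estimate is Hoeffding's inequality. The second holds because $\sum_zN_z(v)\log P_{\varrho,i}(z)=-m\mathsf H+O(q^2m^{3/4})$ on $S_i$. In particular $|S_i|\le e^{-cm}|\mathbb G|$.

**Step 2: a signed measure with small Fourier coefficients.** Let $j_0=\lfloor\sqrt q\rfloor$, and let $\varrho_j=1/4+jm^{-1/3}/j_0$ for $1\le j\le j_0$. Let $\lambda_j$ be the Lagrange weights that extrapolate from these nodes to $0$. Then $|\lambda_j|\le B:=m^{j_0}$. Put
$$c_{ji}=\lambda_j\mathbf 1[i=0]+(-1)^iB,\qquad \mu=\frac1{|\mathbb G|}-\sum_{j,i}c_{ji}\,P_{\varrho_j,i}^{\otimes m}\,\mathbf 1_{S_i}.$$
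Note that $(-1)^ic_{ji}\ge0$.

With $\omega=e^{2\pi\sqrt{-1}/q}$, write $\hat\mu(\chi)=\sum_v\mu(v)\omega^{\langle\chi,v\rangle}$. The Fourier coefficient of $P_{\varrho,i}^{\otimes m}$ vanishes unless $\chi\in\{0,\pm1\}^m$. In that case it equals $\varrho^{k}\omega^{i\sum_l\chi_l}$, where $k$ is the number of nonzero entries of $\chi$. We bound three contributions to $\hat\mu(\chi)$.

- Dropping the indicators $\mathbf 1_{S_i}$ costs at most $2j_0qBe^{-q}$, by (16).
- The uniform and Lagrange terms then give $0^k-\sum_j\lambda_j\varrho_j^k$. This is zero for $k<j_0$. Otherwise the interpolation remainder formula bounds it by $\binom k{j_0}3^{-k}\le(2/3)^{j_0}$.
- The alternating terms cancel unless $\sum_l\chi_l\equiv q/2\pmod q$, which forces $k\ge q/2$. They contribute at most $j_0qB\,3^{-q/2}$.

Since $B=e^{O(\sqrt q\log q)}$, we obtain $\|\hat\mu\|_\infty\le\varepsilon:=2(2/3)^{j_0}$.

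Let $p$ be a power of two in $[e^{-m\mathsf H+3R},2e^{-m\mathsf H+3R}]$. By (16),
$$\|\mu\|_2^2\le(3j_0qB)^2e^{-m\mathsf H+R}\le p\varepsilon^2 .$$

**Step 3: a sparse code.** Identify the one-hot code of $v\in\mathbb G$ with an element of $\mathbb F_{2^{mq}}$. Choose a uniformly random polynomial of degree less than $K=m^2$ over this field. Let $\mathcal A$ consist of the $v$ at which the first $\log_2(1/p)$ bits of its value vanish. The events $v\in\mathcal A$ have probability $p$ and are $K$-wise independent. Each of the following holds with probability tending to one.

(i) *$|\mathcal A|\ge p|\mathbb G|/2$.* This follows from Chebyshev's inequality, since $p|\mathbb G|\ge e^{cm}$.

(ii) *At least half of the $u\in\mathbb G$ are regular.* Here $u$ is regular if, for all $i,i'$, any distinct $v\in\mathcal A\cap(u+S_i)$ and $v'\in\mathcal A\cap(u+S_{i'})$ agree in a fraction of coordinates within $q^{-10}$ of
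$$\sum_zP_{1/4,i}(z)P_{1/4,i'}(z)=\frac1q\Big(1+\frac18\cos\frac{2\pi(i-i')}q\Big).$$
By Hoeffding's inequality and (16), at most $2e^{2m\mathsf H+2R-2m^{9/10}}$ pairs in $S_i\times S_{i'}$ violate this bound. By pairwise independence, a fixed $u$ is irregular with probability at most $8q^2e^{8R-2m^{9/10}}\to0$. Markov's inequality gives the claim.

(iii) *The matrix $(\mu(v-u))_{v\in\mathcal A,\,u\in\mathbb G}$ has norm at most $\varepsilon\sqrt{Kp}$.* Let $\mu_v=(\mu(v-u))_u$, and put $Y=\sum_{v\in\mathcal A}\mu_v\mu_v^\top/(p\varepsilon^2)$. By Step 2, the summands and $\mathbb EY$ have norm at most one. The trace of $Y^K$ has degree $K$ in the membership indicators, so its expectation is the same as under full independence. The matrix Chernoff estimate gives $\mathbb E\operatorname{tr}Y^K\le6K!\,|\mathbb G|$. Therefore $\mathbb P(\|Y\|>K)\le6|\mathbb G|K!/K^K\to0$.

Fix a set $\mathcal A$ with these three properties.

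**Step 4: embedding in the cube.** A circuit of fan-in two and size at most $q^{C}$ accepts exactly the one-hot codes of elements of $\mathcal A$. Given $n$, take the largest even $q$ with $m(q^C+mq)\le n$. Then $q=n^{\Theta(1)}$.

For $v\in\mathcal A$, let $x(v)\in\mathcal X$ list the gate values of this circuit, then as many copies of the one-hot code of $v$ as fit, and then padding by $+1$. For $x\in\mathcal X$, let $V(x)$ count the violated conditions among the gate relations, acceptance, agreement of the copies and the padding. Each condition involves at most three bits, so $V$ has degree at most three. It vanishes exactly at the points $x(v)$.

For regular $u$ and even $i$, put
$$F_{u,i}(x)=(m^{3/2}+1)(1-V(x))-\sum_z\big(N_{u,z}(x)-\lfloor mP_{1/4,i}(z)\rfloor\big)^2 .$$
Here $N_{u,z}(x)$ counts the $l\le m$ for which bit $(l,u_l+z)$ of the first copy is on. It is affine in $x$. So $F_{u,i}$ is an integer-valued cubic bounded by $n^3$, and it is positive exactly at the points $x(v)$ with $v-u\in S_i$. Let $f_u$ be positive on the union of these $q/2$ sets and negative elsewhere.

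If $v$ and $v'$ agree in a fraction $\alpha$ of their coordinates, then
$$\kappa(x(v),x(v'))=1-\tfrac4q(1-\alpha)+O(1/m).$$
By regularity and $1-\cos(2\pi/q)\ge8/q^2$, Definition 4.1 holds with
$$N=q/2,\qquad \delta=q^{-10},\qquad \gamma=q^{-4},\qquad \rho=1-\tfrac4q\big(1-\tfrac9{8q}\big)-\tfrac\delta2 .$$
Thus $f_u\in\mathcal H_n$.

**Step 5: the dimension bound.** Suppose that the $f_u$ are represented in dimension $d_0$. We may assume $d_0\le|\mathcal A|$, since otherwise we are done by (i). Perturb the features of the points $x(v)$ into general position, and apply Forster's theorem. We obtain unit features $\varphi_v$ and, for regular $u$, unit weights $w_u$ that give the same signs. Put $w_u=0$ for irregular $u$, and let $A_{uv}=\langle w_u,\varphi_v\rangle$. Then
$$\sum_{u,v}|A_{uv}|\ge\sum_{u,v}A_{uv}^2\ge\frac{|\mathbb G||\mathcal A|}{2d_0}.$$
At most a fraction $qe^{-cm}$ of the entries are positive. Also $c_{ji}A_{uv}\ge0$ whenever $v-u\in S_i$. Consequently
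$$\sum_{u,v}\mu(v-u)A_{uv}\le\frac1{|\mathbb G|}\sum_{u,v}A_{uv}\le-|\mathcal A|\Big(\frac1{2d_0}-2qe^{-cm}\Big).$$
By (iii) and (i), the left side has modulus at most $\varepsilon\sqrt{Kp|\mathbb G||\mathcal A|}\le\varepsilon\sqrt{2K}\,|\mathcal A|$. Hence $d_0\ge e^{c\sqrt q}$, and $q=n^{\Theta(1)}$ completes the proof. ∎

**Corollary 4.5** (Separation). *The network and training rule of Section 2.2 use $n^{O(1)}$ parameters and steps, and learn $\mathcal H_n$ to expected error $1/n$ under every distribution, while $\operatorname{dc}(\mathcal H_n)\ge2^{n^{c}}$.*

*Moreover, let $K$ be a random positive semidefinite kernel with $K(x,x)\le1$, whose law does not depend on the target or the distribution. Suppose that for every $f^*\in\mathcal H_n$ and every $\mathcal P$, the best function of RKHS norm at most $B$ has expected hinge loss at most $1/2$. Then $B\ge2^{n^{c}/3}$.*

*Proof.* The first statement combines Theorems 4.3 and 4.4.

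For the second, let $\varphi_K$ be a feature map of $K$. The hinge loss of $g$ is at least $1-\mathbb E_{\mathcal P}[f^*g]$, so $\mathbb E_K\|\mathbb E_{\mathcal P}[f^*\varphi_K]\|\ge1/(2B)$. By Jensen's inequality, a feature map $\varphi$ of the mean kernel satisfies $\|\mathbb E_{\mathcal P}[f^*\varphi]\|\ge1/(2B)$ for every $\mathcal P$. The convex hull of the vectors $f^*(x)\varphi(x)$ is thus at distance at least $1/(2B)$ from zero. Hence $\varphi$ represents each $f^*$ with margin $1/(2B)$.

Counting the polynomials in Definition 4.1 gives $\log|\mathcal H_n|\le n^5$. As in [7], a Gaussian projection to dimension $O(n^5B^2)$ then preserves all signs with positive probability. Theorem 4.4 gives the bound on $B$. ∎

### 4.3 Discussion

Corollary 4.5 rules out every polynomial bound on dimension complexity in terms of the size and training time of a fully connected ReLU network with layerwise Gaussian initialization. The architecture and the initialization depend only on $n$. They contain no information about the code $\mathcal A$ or the clusters. Training has no schedule, projection, injected noise or separate stages.

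The result has four limits.

- The chosen variances make the upper layers move very little, although they receive the same step size. Feature learning takes place in the first layer.
- The proof needs the first-layer biases and these variances. A version of the question in [13] that requires a bias-free network with variance $1/\text{fan-in}$ in every layer is not decided here.
- The polynomial exponents are very large, and we have not tried to reduce them.
- The lower bounds concern exact linear representation, as in [6, 13, 23], and approximation with bounded norm. We do not prove a dimension bound for approximation in the zero-one loss.

## 5 Conclusion

For a deep ReLU network trained by constant-step SGD, the implicit path-kernel representation can be replaced by the closed formula (2). The network interpolates its past mistakes with an inverse-cube weight, and the same mistakes determine the metric. This gives a polynomial mistake bound, and generalization under every distribution, for a class that requires $2^{n^{\Omega(1)}}$ fixed features. A trained network can therefore have the form of a kernel machine and still be exponentially more efficient than any linear model whose features are chosen in advance.

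## Appendix A. Proof of Lemma 3.2

**One layer.** Let $p,p'$ be unit vectors at angle $\theta$, and let $w$ be standard Gaussian. Integration in the plane of $p,p'$ gives [9, 16]
$$2\,\mathbb E\big[\mathbf 1_{\langle w,p\rangle>0}\mathbf 1_{\langle w,p'\rangle>0}\langle w,v\rangle\langle w,v'\rangle\big]=\Big(1-\frac\theta\pi\Big)\langle v,v'\rangle+\frac{\sin\theta}\pi\langle v,\mathsf Rv'\rangle .\tag{17}$$
Here $\mathsf R$ swaps $p$ and $p'$ and vanishes on their orthogonal complement.

Condition on $U_1,\dots,U_{l-1}$. As $h$ varies, these layers have at most $(M+1)^{rL}$ gate patterns, since each layer splits a cell by $M$ linear forms on $\mathbb R^r$. Consider the subspaces spanned by the ranges of $J_{l-1}(h)$ and $J_{l-1}(h')$ and by one column of a partial product ending at layer $l-1$, the empty product included. There are $e^{O(rL\log M)}$ of them, each of dimension at most $2r+1$.

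Fix such a subspace, and let $p,p',v,v'$ range over its unit vectors. Truncate the integrand of (17) to the event that the projection of $w$ onto the subspace has squared norm at most $M^{1/8}$. This event fails with probability at most $e^{-cM^{1/8}}$. The truncated class is bounded by $M^{1/8}$. Its pseudo-dimension is $O(r)$, because its subgraphs are defined by three polynomial inequalities of degree at most two in $O(r)$ parameters.

For a class bounded by $B$ with pseudo-dimension $k$, a uniform deviation $\epsilon$ over $M$ samples has probability at most $(CB/\epsilon)^{O(k)}e^{-cM\epsilon^2/B^2}$ [4]. Take a union bound over subspaces and layers. With probability at least $1-1/(2M)$,
$$\big|\langle D_l(h)U_lv,\ D_l(h')U_lv'\rangle-(\text{right side of (17)})\big|\le\nu\|v\|\|v'\|,\qquad \nu=M^{-1/4},\tag{18}$$
for all $h,h'$ and all $v,v'$ in the corresponding subspaces. Here $p,p'$ are the directions of $\psi_{l-1}(h)$ and $\psi_{l-1}(h')$. The bounds $\|U_l\|\le M$ fail with probability less than $1/(2M)$.

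For $h=h'$, the right side of (17) is $\langle v,v'\rangle$. So each layer changes the relevant squared norms by a factor $1\pm\nu$. This proves (a), the second assertion by bounding each column of the partial product by $2$.

**Angles.** Let $0<\theta_0=\theta\le1$, and define
$$\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi}.$$
Then $0<\theta_{l+1}<\theta_l$ and $\theta_{l+1}=\theta_l-\theta_l^2/(3\pi)+O(\theta_l^3)$; compare [17]. The increment $1/\theta_{l+1}-1/\theta_l$ lies between two positive constants and equals $1/(3\pi)+O(\theta_l)$. It follows that
$$\theta_l\asymp\frac1{l+1/\theta},\qquad \sum_l\theta_l^2=O(\theta),\qquad \frac1{\theta_L}=\frac L{3\pi}+O\Big(\frac1\theta+\log L\Big).$$
Since $(\theta_{l+1}/\theta_l)^3=1-\theta_l/\pi+O(\theta_l^2)$,
$$\Lambda_l:=\prod_{i<l}\Big(1-\frac{\theta_i}\pi\Big)=\Big(\frac{\theta_l}\theta\Big)^3e^{O(\theta)} .$$
So $\Lambda(\theta):=\Lambda_L$ has the stated form.

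The recursion for the cosine is $1$-Lipschitz. By (18), the actual angle at layer $l$ is $\theta_l+O(\sqrt{L\nu})$. This proves (b).

**Jacobians.** Let $1/L\le\theta\le1$, so that $\theta_l\ge c/L$ for $l\le L$. Take unit vectors $h,h'$ and unit vectors $e\perp h$, $e'\perp h'$. Put
$$A_l=\langle\psi_l(h),J_l(h')e'\rangle,\quad A_l'=\langle\psi_l(h'),J_l(h)e\rangle,\quad B_l=\langle J_l(h)e,J_l(h')e'\rangle .$$
The inner products $\langle\psi_l(h),J_l(h)e\rangle$ and $\langle\psi_l(h'),J_l(h')e'\rangle$ are $O(L\nu)$, by near-isometry. Up to additive errors $L^{O(1)}\sqrt\nu$, equation (18) therefore gives
$$A_{l+1}=\Big(1-\frac{\theta_l}\pi\Big)A_l,\qquad A'_{l+1}=\Big(1-\frac{\theta_l}\pi\Big)A'_l,\qquad B_{l+1}=\Big(1-\frac{\theta_l}\pi\Big)B_l+\frac{A_lA_l'}{\pi\sin\theta_l}.$$
The multipliers lie in $[0,1]$, so the accumulated errors are still $L^{O(1)}\sqrt\nu\le1/r$. Thus $|A_L-\Lambda_L\langle h,e'\rangle|\le1/r$. Since $|A_0|,|A_0'|\le\theta$,
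$$|B_L|\le\Lambda_L\Big(1+C\sum_l\frac{\Lambda_l\theta^2}{\theta_l}\Big)+\frac1r\le\Lambda_L\Big(1+\frac C\theta\sum_l\theta_l^2\Big)+\frac1r\le\frac{C}{(L\theta)^3}.$$
Finally $\|J(h)^\top J(h')e'\|\le|A_L|+\max_e|B_L|$. This proves (c).

**Linear independence.** We use a high-degree Hermite component, as in [21]. The $j$-th normalized Hermite coefficient $\sigma_j$ of $\sigma$ satisfies $\sigma_j^2\asymp j^{-5/2}$ for even $j$. The degree-$j$ component of $\sigma(\langle w,p\rangle)$ corresponds isometrically to the tensor $\sigma_j\|p\|^{1-j}p^{\otimes j}$.

Differentiate in $p$ along $v$, at a unit vector $p$. The degree-$j$ component of $\mathbf 1_{\langle w,p\rangle>0}\langle w,v\rangle$ then corresponds to $\sigma_j\mathsf T(p,v)$, where
$$\mathsf T(p,v)=\langle v,p\rangle p^{\otimes j}+j\operatorname{Sym}\big(p^{\otimes(j-1)}\otimes(v-\langle v,p\rangle p)\big).$$
These tensors satisfy
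$$\|\mathsf T(p,v)\|\ge\|v\|,\qquad |\langle\mathsf T(p,v),\mathsf T(p',v')\rangle|\le(j+1)^2|\langle p,p'\rangle|^{j-2}\|v\|\|v'\| .$$

Apply this to the directions $p_i$ of $\psi_{l-1}(h_i)$ and to $v_i=J_{l-1}(h_i)e_i$. The angle estimates give $|\langle p_i,p_{i'}\rangle|\le1-c/L^2$ for $i\ne i'$. Recall that $T=L^{20}$. For an even $j$ of size $CL^2\log L$, the cross terms total at most $\frac12\sum_i\|v_i\|^2$. By Bessel's inequality and (18),
$$\Big\|\sum_iJ_l(h_i)e_i\Big\|^2\ge\big(\sigma_j^2-(T+1)\nu\big)\sum_i\|v_i\|^2\ge L^{-6}\sum_i\|e_i\|^2 .$$
This proves (d). ∎

## Appendix B. Proof of Lemma 3.4

Two probes with the same feature vector $\zeta$ have the same input and the same preactivations. Otherwise their feature vectors are at distance at least $1/(n+1)$. On $\mathcal E$ their angle then lies in $[1/L,1]$, by (5).

Call a training probe *new* if its feature vector differs from those of all earlier training probes. Updates occur only at new training probes. Indeed, an identical earlier probe would already have triggered an update and changed the feature vector of that input.

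Regard the test probe $h_t(x)$ as made immediately after update $t$. Call it new if $t=0$ or $\kappa(x_t,x)\ne0$. A new test probe differs from all earlier training probes, and any other test probe repeats the preceding one. It therefore suffices to treat new probes.

In each case below, the conditional variance is determined by the past, and we bound it from below on $\mathcal E$. A Gaussian variable of standard deviation at least $\epsilon$ lies in $[-\vartheta,\vartheta]$ with probability at most $\vartheta/\epsilon$. Put $\vartheta=M^{-8}$.

**The layers $U_l$ with $l\ge2$, and the output.** Condition on all parameters other than $U_l$. Before a given probe $H$, the reduced run has used $U_l$ only through its restrictions to the ranges of $J_{l-1}(H')$, for earlier training probes $H'$. Each of these ranges is determined by the observations preceding it.

Given these observations, each coordinate of $U_l\psi_{l-1}(H)$ is Gaussian with variance $2\Delta^2/M$. Here $\Delta$ is the distance from $\psi_{l-1}(H)=J_{l-1}(H)H$ to the sum of those ranges. For a new probe, Lemma 3.2(d) gives $\Delta\ge L^{-3}\|H\|\ge L^{-3}$. A union bound over probes, layers and units costs at most $(2T+1)LM\cdot\vartheta L^3\sqrt M\le1/M$.

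The same argument, applied to $a$, shows that $G(H)$ has conditional standard deviation at least $L^{-3}$. This handles the outputs in (a), at a cost of at most $1/M$. It also proves (b), since there are at most $\tau+1$ test probes.

**The first layer and $U_1$.** Before the first update, $z_{0,j}(X)$ is Gaussian with variance at least one. Given $b$ and $\Omega$, the variable $(U_1h_0(X))_i$ is Gaussian with variance $2\|h_0(X)\|^2/M\ge1/M$. The union bound over units and over $X\in\{x,X_1,\dots,X_T\}$ costs at most $1/M$. At a further cost of $1/M$, assume that all entries of $U_1$ have modulus at least $M^{-4}$.

Now consider a step $k$ with a new training probe $H$. Consider also the update that this step would make, whether or not it is performed. Condition on all parameters other than $a$, and on the earlier observations of $a$. By Lemma 3.2(d), $g=J(H)^\top a$ is Gaussian with covariance at least $L^{-6}I$. So $g_j$, given the other coordinates, has standard deviation at least $L^{-3}$.

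Let unit $j$ be active at $X_k$, and let $X$ be one of the above inputs with $\kappa(X_k,X)\ne0$. The updated value of $z_j(X)$ is affine in $g_j$, with slope of modulus at least $s/(n+1)\ge1/L$. On the event that this value is positive, the updated $(U_1h(X))_i$ is affine in $g_j$, with slope of modulus at least $M^{-4}/L$. Hence each of the events
$$\{|z_j(X)|\le\vartheta\},\qquad \{z_j(X)>0\ \text{ and }\ |(U_1h(X))_i|\le\vartheta\}$$
has probability at most $\vartheta M^4L^4$. The union bound over $k,X,i,j$ costs at most $1/M$.

These events cover all remaining cases. A first-layer preactivation has either its initial value or the value produced by the last update that changed it. For $U_1h(X)$, take the last update with $\kappa(X_k,X)\ne0$, and let $j$ be the always-active unit of Proposition 3.3. The costs sum to at most $5/M$. ∎
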